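\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[QCQP with constraints of small leverage]{Global solutions for QCQP problems with many constraints of small leverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a condition under which a point of the SDP relaxation of a quadratically constrained quadratic program (QCQP) can be replaced by a point of the original problem with the same objective and constraint values. The unknown is a $p\times r$ matrix; the general QCQP is the case $r=1$. The condition is $h+55\ell<r$, where $h$ constraints are arbitrary and $\ell$ is the leverage of the others at the given point. The leverage is an operator norm computed by linear algebra, and it can stay bounded as the number of constraints grows. In particular, the equations $x^TA_ix=\tr A_i$, $i=1,\dots,m$, have a real solution whenever the symmetric matrices $A_i$ are orthonormal and $\|\sum_iA_i^2\|<1/55$. This removes the factor $1/m$ from a theorem of Barvinok and Rudelson, and the threshold cannot exceed $1/4$. When the relaxation has a minimizing sequence satisfying the condition, it is exact, and under Slater's condition the KKT conditions characterize global minima. We also obtain exact rank reductions for well-conditioned semidefinite systems.
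\end{abstract}
\maketitle

\section{Introduction}

This paper asks how many constraints a nonconvex quadratic program can have while its global minima are still described by Lagrange multipliers. We consider
\begin{equation}\label{qcqp}\tag{QCQP}
\begin{split}
&\text{Minimize}_{X\in\R^{p\times r}}\ \ f_0(X)\qquad \text{s.t.}\ \ f_k(X)\le0,\quad k=1,\dots,m,\\
&f_k(X):=\tr(X^TA_kX)+2\tr(B_k^TX)+c_k,
\end{split}
\end{equation}
with $A_k\in S^p$, $B_k\in\R^{p\times r}$ and $c_k\in\R$. For $r=1$ this is the general QCQP in $\R^p$. For $p=1$ it is the scalar QCQP in $\R^r$ of Bednarczuk and Bruccola \cite{BB}, in which all Hessians are multiples of the identity. The SDP relaxation is
\begin{equation}\label{sdp}\tag{SDP}
\begin{split}
&\text{Minimize}\ \ \hat f_0(\bar X,Y)\qquad\text{s.t.}\ \ \hat f_k(\bar X,Y)\le0,\ \ k=1,\dots,m,\quad Y\succeq\bar X\bar X^T,\\
&\hat f_k(\bar X,Y):=\tr(A_kY)+2\tr(B_k^T\bar X)+c_k .
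\end{split}
\end{equation}
It is \emph{exact} if the two problems have the same infimum. For a feasible $X^*$ and $\gamma\in\R^m_+$, consider the conditions
\begin{equation}\label{kkt}\tag{KKT}
\begin{split}
&(i)\ \ \ \nabla\Big(f_0+\sum_{k=1}^m\gamma_kf_k\Big)(X^*)=0,\\
&(ii)\ \ \gamma_kf_k(X^*)=0,\quad k=1,\dots,m,\\
&(iii)\ A_0+\sum_{k=1}^m\gamma_kA_k\succeq0 .
\end{split}
\end{equation}

For $p=1$ and $m+1<r$, it is shown in \cite{BB} that \eqref{sdp} is exact and that \eqref{kkt} characterizes global minima, under standard assumptions. That paper proposes to look for other classes with these properties. Our main result replaces the number of constraints by a quantity which measures how many of them act on any one direction.

Give the space $\mathcal P:=S^p\times\R^{p\times r}$ the inner product
\[
\langle(C,D),(C',D')\rangle:=r\tr(CC')+\tr(D^TD').
\]

\begin{definition}\label{deflev}
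The \emph{leverage} of a subspace $\cL\subset\mathcal P$ with orthonormal basis $(C_i,D_i)_i$ is
\[
\ell(\cL):=\|\Lambda\|,\qquad \Lambda:=\sum_i\big(rC_i^2+D_iD_i^T\big),
\]
where $\|\cdot\|$ is the operator norm. For $K\subset\{1,\dots,m\}$, $\bar X\in\R^{p\times r}$ and $V\in S^p_+$, we write $\ell_K(\bar X,V)$ for the leverage of the span of the pairs
\begin{equation}\label{pairs}
\big(VA_kV,\ V(A_k\bar X+B_k)\big),\qquad k\in K.
\end{equation}
\end{definition}

The pairs \eqref{pairs} are the quadratic and linear coefficients of $Z\mapsto f_k(\bar X+VZ)$.

\begin{definition}\label{defdiff}
Let $Y\succeq\bar X\bar X^T$ and $\Sigma:=(Y-\bar X\bar X^T)/r$. The point $(\bar X,Y)$ is \emph{diffuse} if there are $K\subset\{1,\dots,m\}$, $V\in S^p_+$ and $\kappa\ge1$ such that $V^2\preceq\Sigma\preceq\kappa V^2$ and
\begin{equation}\label{cond}
(m-|K|)+55\,\kappa\,\ell_K(\bar X,V)<r .
\end{equation}
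\end{definition}

One may always take $V=\Sigma^{1/2}$ and $\kappa=1$. For a given $K$, condition \eqref{cond} is then checked by one orthogonalization and one eigenvalue computation. The objective plays no part in it.

\begin{theorem}\label{main}
If $(\bar X,Y)$ is diffuse, then there is $X\in\R^{p\times r}$ such that
\[
f_k(X)=\hat f_k(\bar X,Y)\qquad\text{for all }k=0,1,\dots,m .
\]
\end{theorem}

For $K=\emptyset$, condition \eqref{cond} reads $m<r$, which covers the setting of \cite{BB}. At the other extreme, take $r=1$, $K=\{1,\dots,m\}$, $\bar X=0$, $Y=V=I$ and $f_0(x)=x^Tx$.

\begin{corollary}\label{br}
Let $A_1,\dots,A_m\in S^n$ be orthonormal for the trace inner product, with $\|A_1^2+\dots+A_m^2\|<1/55$. Then there is $x\in\R^n$ with $x^Tx=n$ and $x^TA_ix=\tr A_i$ for all $i$. In particular, if the $A_i$ are traceless, they have a common nontrivial zero.
\end{corollary}

The closest earlier result is due to Barvinok and Rudelson \cite{BR}. They introduced the norm $\|\sum A_i^2\|$ for this problem and proved, by Fourier analysis, that the equations $x^TA_ix=\tr A_i$ are solvable when it is at most $\eta/m$, for an absolute constant $\eta>0$. Since $\tr\sum A_i^2=m$, their hypothesis forces $m\le\sqrt{\eta n}$. Corollary \ref{br} has no dependence on $m$ and allows $m$ proportional to $n$. It is optimal up to the value of the constant (Example \ref{sharp}).

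Problem \eqref{qcqp} with general $p$ and $r$ is the quadratic matrix program of Beck \cite{Beck1,Beck2}, who proved exactness for $m\le r$ under a definiteness assumption. Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK1,WK2} extended this to convex hulls. These results count the constraints, as does the rank bound of order $\sqrt{2m}$ of Barvinok and Pataki \cite{Bar,Pat}. The S-lemma \cite{PT} also holds for any number of constraints under sign conditions, such as the $Z$-matrix condition of \cite{JLL}. So, Ye and Zhang \cite{SYZ} reach rank $O(\log m)$ for positive semidefinite data, but satisfy the constraints only approximately.

Our proof is topological. The link between inertia indices and the solvability of quadratic systems is developed by Agrachev and Lerario \cite{AL}. A degree argument applied to a continuous choice of Lagrangian optimizers appears in \cite{CDRS}, and our last step is of the same kind. The new step is to add a spectral penalty to the Lagrangian and to apply Morse theory in the multipliers and the variables together. The Morse index is estimated through the trace of a quadratic form, a device familiar from potential function arguments in discrepancy theory (see e.g.\ \cite{PV}).

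Section 2 collects the notation and a deformation lemma. Section 3 proves Theorem \ref{main}. In Section 4 we derive the exactness of \eqref{sdp} and the characterization \eqref{kkt}, and apply them to problems with symmetry. Section 5 contains the rank reductions. Section 6 shows how far \eqref{cond} can be improved.

\section{Preliminaries}

We denote by $S^p$ and $S^p_+$ the symmetric and the positive semidefinite $p\times p$ matrices. For matrices, $\langle Z,Z'\rangle:=\tr(Z^TZ')$ and $|Z|$ is the corresponding norm. For $\theta=(C,D)\in\mathcal P$ we have $|\theta|^2=r|C|^2+|D|^2$. We put $\lambda_\pm:=\max(\pm\lambda,0)$. Functions of a symmetric matrix act on its eigenvalues. The set $\{(\bar X,Y)\,|\,Y\succeq\bar X\bar X^T\}$ is convex, by the Schur complement.

The matrix $\Lambda$ of Definition \ref{deflev} does not depend on the orthonormal basis. Moreover,
\begin{equation}\label{levfacts}
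\begin{gathered}
\tr\Lambda=\dim\cL,\qquad \sum_i|C_iZ|^2\le\frac{\ell(\cL)}r|Z|^2,\\
\sum_i\big(r|PC_i|^2+|PD_i|^2\big)=\tr(P\Lambda)\le\ell(\cL)\operatorname{rank}P
\end{gathered}
\end{equation}
for every $Z\in\R^{p\times r}$ and every orthogonal projection $P$ of $\R^p$.

If $\chi:\R\to\R$ is smooth, then $C\mapsto\tr\chi(C)$ is smooth with gradient $\chi'(C)$. In an eigenbasis of $C$, with eigenvalues $\lambda_i$, the Daleckii--Krein formula \cite[Chapter V]{Bha} gives
\begin{equation}\label{dk}
\frac{d^2}{dt^2}\Big|_{t=0}\tr\chi(C+t\dot C)=\sum_{i,j}\dot C_{ij}^2\int_0^1\chi''\big((1-s)\lambda_i+s\lambda_j\big)\,ds .
\end{equation}

We use the following form of Morse theory.

\begin{theorem}[Palais \cite{Pal}]\label{palais}
Let $\Psi$ be a smooth function on a complete Riemannian manifold. Assume that every sequence on which $\Psi$ is bounded and the gradient tends to zero has a convergent subsequence. Let $a<b$ be regular values, and let the critical points in $\Psi^{-1}[a,b]$ be nondegenerate. Then they are finite in number, and $\{\Psi\ge a\}$ is obtained from $\{\Psi\ge b\}$, up to homotopy, by attaching one cell for each of them. The dimension of the cell is the number of positive eigenvalues of the Hessian.
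\end{theorem}

\begin{lemma}\label{deform}
Let $\mathbb B:=\{\xi\in\R^N\,|\,|\xi|\le R\}$ and $\rho(\xi):=R^2-|\xi|^2$. Let $W$ be smooth on $\R^N$, with $0$ a regular value of $W|_{\partial\mathbb B}$, and put $U:=\{W>0\}\cap\operatorname{int}\mathbb B$. Assume that the Hessian of $W$ has at least $d$ positive eigenvalues at every $\xi\in U$ such that $\nabla W(\xi)=-t\xi$ for some $t>0$. Then, for every $T>0$, each continuous map from the $(d-1)$-sphere to $U$ is homotopic in $U$ to a map into $\{W\ge T\rho\}$.
\end{lemma}

\begin{proof}
Let $\Psi:=W/\rho$ on $\operatorname{int}\mathbb B$, equipped with the complete metric $|d\xi|/\rho$. The norm of the gradient of $\Psi$ in this metric is $|\nabla W+2\Psi\xi|$. Suppose that it tends to zero along a sequence on which $\Psi$ is bounded. At a limit point in $\partial\mathbb B$ we would have $W=0$ and $\nabla W$ normal to $\partial\mathbb B$, which is excluded. Hence the compactness hypothesis of Theorem \ref{palais} holds.

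At a critical point of $\Psi$ in $U$ we have $\nabla W=-2\Psi\xi$ and $\rho\nabla^2\Psi=\nabla^2W+2\Psi I$. So $\nabla^2\Psi$ has at least $d$ positive eigenvalues there.

Choose $0<a<T/3$ such that $\Psi>3a$ on the image of the given map. The critical points with $a\le\Psi\le T+4a$ form a compact set. Let $O$ be a neighbourhood of this set, with compact closure in $U$, on which $\nabla^2\Psi$ has at least $d$ positive eigenvalues. Let $\zeta$ be smooth, compactly supported in $U$ and equal to $1$ on $O$. Put
\[
\tilde\Psi(\xi):=\Psi(\xi)-\zeta(\xi)\langle y,\xi\rangle,
\]
where $y$ is a small regular value of $\nabla\Psi$; such $y$ exist by Sard's theorem.

The gradient of $\Psi$ is bounded away from zero on $\{a\le\Psi\le T+4a\}\setminus O$. Thus, for $y$ small enough, $|\tilde\Psi-\Psi|<a/2$, and all critical points of $\tilde\Psi$ with values in $[3a/2,T+2a]$ lie in $O$. They are nondegenerate, with at least $d$ positive eigenvalues.

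Take regular values $a'\in[3a/2,2a]$ and $b'\in[T+a,T+2a]$ of $\tilde\Psi$. The given map takes values in $\{\tilde\Psi\ge a'\}\subset U$. By Theorem \ref{palais}, this set is obtained from $\{\tilde\Psi\ge b'\}\subset\{\Psi\ge T\}$ by attaching cells of dimension at least $d$. By cellular approximation, a map from a $(d-1)$-sphere can be pushed off all these cells.
\end{proof}

\section{Solvability of general quadratic systems}

Theorem \ref{main} will follow from the next statement by a change of variables.

\begin{theorem}\label{core}
Let $\kappa\ge1$ and $I\preceq S\preceq\kappa I$. Let $\cL\subset\cM$ be subspaces of $\mathcal P$ and let $h\ge0$ be an integer such that
\[
\dim\cM\le\dim\cL+h+1,\qquad h+55\,\kappa\,\ell(\cL)<r .
\]
Then there is $Z\in\R^{p\times r}$ such that
\[
g_\theta(Z):=\langle Z,CZ\rangle+2\langle D,Z\rangle-r\tr(CS)=0\qquad\text{for all }\theta=(C,D)\in\cM .
\]
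\end{theorem}

We write $\ell:=\ell(\cL)$ and $d:=\dim\cM$, and we may assume $d\ge1$. The plan is to find a sphere of pairs $(\theta,Z)$ along which $\theta$ winds once around the origin of $\cM$ and $g_\theta(Z)>0$. We obtain it by pushing a small sphere upward along a penalized Lagrangian $W$. The leverage guarantees that the critical points met on the way have enough ascending directions.

\subsection{The penalized Lagrangian}
Fix smooth functions $u,v$ on $\R$ as follows.
\begin{itemize}
\item $u$ is even, $0\le u\le1$, $u=1$ on $[-3/4,3/4]$, and $u=0$ outside $[-1,1]$.
\item $v$ is symmetric about $5/2$, $0\le v\le3$, $v=0$ outside $[2,3]$, and $\int v=2$.
\end{itemize}
Define $\chi$ and $\omega$ by
\[
\chi''=-u+\kappa v,\qquad\chi(0)=\chi'(0)=0,\qquad\omega(\lambda):=\lambda\chi'(\lambda)-\chi(\lambda).
\]

\begin{lemma}\label{chi}
There is a constant $c\ge0$ such that $r\tr\chi(C)-r\tr(CS)\ge-c$ for all $C\in S^p$. Moreover,
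\begin{equation}\label{omega}
\omega(\lambda)\le5\kappa\,\mathbf 1_{\{\lambda>2\}}-\tfrac14\,\mathbf 1_{\{|\lambda|>3/4\}}\qquad\text{for all }\lambda\in\R .
\end{equation}
\end{lemma}

\begin{proof}
We have $0\le\chi'\le1$ on $(-\infty,0]$, and $\chi'\ge2\kappa-1\ge\kappa$ on $[3,\infty)$. Hence $\chi(\lambda)-\kappa\lambda_++\lambda_-$ is bounded below. Since $\tr(CS)\le\kappa\tr C_+-\tr C_-$, the first claim follows.

For the second, note that $\omega(\lambda)=\int_0^\lambda t\chi''(t)\,dt$. The contribution of $-u$ is nonpositive, and it is at most $-9/32$ when $|\lambda|>3/4$. The contribution of $\kappa v$ vanishes for $\lambda\le2$ and never exceeds $\kappa\int tv(t)\,dt=5\kappa$.
\end{proof}

Let $w\in[1/100,1/50]$ be a parameter, to be fixed later, and let $\varphi(\theta):=\sqrt{1+|\theta|^2}$. For $\theta=(C,D)\in\cM$ and $Z\in\R^{p\times r}$ put
\begin{equation}\label{W}
W(\theta,Z):=\langle Z,CZ\rangle+2\langle D,Z\rangle-|Z|^2-r\tr\chi(C)-w\varphi(\theta).
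\end{equation}
By Lemma \ref{chi},
\begin{equation}\label{gW}
g_\theta(Z)\ge W(\theta,Z)+|Z|^2+\tfrac1{100}|\theta|-c .
\end{equation}
The first two terms of \eqref{W} are linear in $\theta$, and $\varphi-\langle\theta,\nabla\varphi\rangle=1/\varphi$. Therefore
\begin{equation}\label{radial}
W-\langle\theta,\nabla_\theta W\rangle=r\tr\omega(C)-|Z|^2-\frac w{\varphi(\theta)} .
\end{equation}

\subsection{The index estimate}
The next lemma is the only place where the leverage is used.

\begin{lemma}\label{index}
At every point $(\theta,Z)$ with $r\tr\omega(C)>|Z|^2$, the Hessian of $W$ has at least $d$ positive eigenvalues.
\end{lemma}

\begin{proof}
Let $P_0$ and $P_2$ be the spectral projections of $C$ for $[-3/4,3/4]$ and for $(2,\infty)$. Put $P_1:=I-P_0$, $n_1:=\operatorname{rank}P_1$ and $n_2:=\operatorname{rank}P_2$. By the hypothesis and \eqref{omega},
\begin{equation}\label{budget}
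n_1+\frac4r|Z|^2<20\,\kappa\,n_2 .
\end{equation}
In particular, $n_2\ge1$.

Take a direction $(\dot\theta,\dot Z)$ with $\dot\theta=(\dot C,\dot D)\in\cL$, and put $J:=\dot CZ+\dot D$. The second derivative of $W$ in this direction is
\[
\mathcal H=2\langle\dot Z,(C-I)\dot Z\rangle+4\langle\dot Z,J\rangle-r\frac{d^2}{dt^2}\Big|_{t=0}\tr\chi(C+t\dot C)-w\nabla^2\varphi[\dot\theta,\dot\theta].
\]
The last term is at least $-w|\dot\theta|^2$.

The integral in \eqref{dk} equals $-1$ if both eigenvalues lie in $[-3/4,3/4]$. It is nonpositive if both are at most $2$, and it is always at most $3\kappa$. Hence the third term of $\mathcal H$ is at least
\begin{equation}\label{est1}
r|P_0\dot CP_0|^2-6\kappa r|P_2\dot C|^2\ \ge\ \tfrac r2|\dot C|^2-r|P_1\dot C|^2-6\kappa r|P_2\dot C|^2 .
\end{equation}
Here we used $|P_0\dot CP_0|^2\ge\frac12|P_0\dot CP_0|^2\ge\frac12|\dot C|^2-|P_1\dot C|^2$.

We now restrict to directions of the form
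\[
\dot Z=E-P_2J+\tfrac12P_0J,\qquad\text{where }E\in\R^{p\times r},\ P_2E=E .
\]
The matrices $E$ form a space of dimension $rn_2$, and the map $(\dot\theta,E)\mapsto(\dot\theta,\dot Z)$ is linear and injective. We have $C-I\succeq I$ on the range of $P_2$, and $C-I\succeq-2I$ on the range of $P_0$. So the first two terms of $\mathcal H$ add up to at least
\begin{equation}\label{est2}
\begin{split}
&2|E|^2-2|P_2J|^2+|P_0J|^2\\
&\qquad\ge2|E|^2-4|P_2\dot D|^2-4|P_2\dot CZ|^2+\tfrac12|P_0\dot D|^2-|P_0\dot CZ|^2\\
&\qquad\ge2|E|^2+\tfrac12|\dot D|^2-|P_1\dot D|^2-4|P_2\dot D|^2-4|\dot CZ|^2 .
\end{split}
\end{equation}
Combining \eqref{est1} and \eqref{est2}, and using $w\le1/50$, we obtain
\begin{equation}\label{hess}
\mathcal H\ge2|E|^2+\tfrac{12}{25}|\dot\theta|^2-Q(\dot\theta),
\end{equation}
where $Q$ is the positive semidefinite quadratic form on $\cL$ given by
\[
Q(\dot\theta):=\big(r|P_1\dot C|^2+|P_1\dot D|^2\big)+6\kappa\big(r|P_2\dot C|^2+|P_2\dot D|^2\big)+4|\dot CZ|^2 .
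\]

By \eqref{levfacts} and \eqref{budget},
\[
\tr Q\le\ell\Big(n_1+6\kappa n_2+\frac4r|Z|^2\Big)\le26\,\kappa\,\ell\,n_2 .
\]
So at most $\frac{25}{12}\cdot26\kappa\ell n_2\le55\kappa\ell n_2$ eigenvalues of $Q$ are greater than or equal to $12/25$. Let $\dot\theta$ range over the span of the other eigenvectors, and let $E$ be arbitrary. By \eqref{hess}, $\mathcal H$ is positive definite on the resulting subspace. Its dimension is at least
\[
\dim\cL+n_2(r-55\kappa\ell)>\dim\cL+h .
\]
Being an integer, this dimension is at least $\dim\cL+h+1\ge d$.
\end{proof}

\subsection{Proofs of Theorems \ref{core} and \ref{main}}

\begin{proof}[Proof of Theorem \ref{core}]
Write $\xi=(\theta,Z)$, with $|\xi|^2=|\theta|^2+|Z|^2$. Choose $R\ge2$ so large that
\[
|Z|^2+\tfrac1{100}|\theta|>c\qquad\text{whenever }|\xi|\ge R-1 .
\]
Let $\mathbb B$, $\rho$ and $U$ be as in Lemma \ref{deform}. The function $(W+w\varphi)/\varphi$ does not depend on $w$. By Sard's theorem we can fix $w\in[1/100,1/50]$ to be a regular value of its restriction to $\partial\mathbb B$. Then $0$ is a regular value of $W|_{\partial\mathbb B}$.

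Suppose that $\xi\in U$ and $\nabla W(\xi)=-t\xi$ with $t>0$. Then $\langle\theta,\nabla_\theta W\rangle\le0$, and \eqref{radial} gives $r\tr\omega(C)>|Z|^2$. By Lemma \ref{index}, the hypothesis of Lemma \ref{deform} is satisfied.

Let $\mathbb S:=\{\theta\in\cM\,|\,|\theta|=1/4\}$, a sphere of dimension $d-1$. For $\theta=(C,D)\in\mathbb S$ we have $\|C\|\le1/4$, so $\tr\chi(C)=-|C|^2/2$ and
\[
W(\theta,D)=\langle D,CD\rangle+|D|^2+\frac r2|C|^2-w\varphi(\theta)\ge\frac1{32}-\frac{\sqrt{17}}{200}>0 .
\]
Thus $\theta\mapsto(\theta,D)$ maps $\mathbb S$ into $U$. By Lemma \ref{deform} with $T=c+1$, it is homotopic in $U$ to a map
\[
\sigma\mapsto(\theta(\sigma),Z(\sigma)),\qquad\sigma\in\mathbb S,
\]
with values in $\{W\ge(c+1)\rho\}$. This map has two properties.

First, $W(0,Z)<0$ for all $Z$, so $U$ does not meet $\{\theta=0\}$. Hence $\sigma\mapsto\theta(\sigma)$ is homotopic in $\cM\setminus\{0\}$ to the inclusion of $\mathbb S$.

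Second, $g_{\theta(\sigma)}(Z(\sigma))>0$ for all $\sigma$. If $|\xi|\ge R-1$, this follows from \eqref{gW}, from $W>0$ and from the choice of $R$. If $|\xi|\le R-1$, then $\rho\ge1$ and $W\ge c+1$, and \eqref{gW} applies again.

Since $g_\theta(Z)$ is linear in $\theta$, there is a continuous map $F:\R^{p\times r}\to\cM$ with $\langle\theta,F(Z)\rangle=g_\theta(Z)$. By the second property, the segment from $\theta(\sigma)$ to $F(Z(\sigma))$ avoids the origin. By the first, $\sigma\mapsto F(Z(\sigma))$ is therefore not null-homotopic in $\cM\setminus\{0\}$. But $\sigma\mapsto Z(\sigma)$ is null-homotopic in $\R^{p\times r}$. Hence $F$ has a zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $K$, $V$ and $\kappa$ be as in Definition \ref{defdiff}. We can write $\Sigma=VSV$ with $I\preceq S\preceq\kappa I$: the matrix $S$ is determined on the range of $V$, and we take it to be the identity on the kernel.

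Let $\theta_k$, $k=0,\dots,m$, be the pairs \eqref{pairs}. Since $\hat f_k(\bar X,Y)=f_k(\bar X)+r\tr(A_k\Sigma)$, we have
\[
f_k(\bar X+VZ)-\hat f_k(\bar X,Y)=g_{\theta_k}(Z).
\]
Apply Theorem \ref{core} with $\cL=\operatorname{span}\{\theta_k\,|\,k\in K\}$, $\cM=\operatorname{span}\{\theta_0,\dots,\theta_m\}$ and $h=m-|K|$. Then $X:=\bar X+VZ$ is the required point.
\end{proof}

\begin{remark}
The objective in Theorem \ref{main} is an arbitrary affine function of $(X,XX^T)$. Hence no hyperplane strictly separates a diffuse point $(\bar X,Y)$ from the set
\[
\{(X,XX^T)\ |\ f_k(X)=\hat f_k(\bar X,Y),\ k=1,\dots,m\}.
\]
Every diffuse feasible point of \eqref{sdp} therefore lies in the closed convex hull of the lifted feasible set of \eqref{qcqp}.
\end{remark}

\section{Global minima characterization and SDP exactness}

\begin{theorem}\label{exact}
Assume that \eqref{sdp} has a minimizing sequence of diffuse feasible points. Then \eqref{sdp} is exact. If it has a diffuse optimal solution, then \eqref{qcqp} attains its minimum.

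Assume in addition that $f_k(X_0)<0$, $k=1,\dots,m$, for some $X_0$. Then a feasible $X^*$ is a global minimizer of \eqref{qcqp} if and only if \eqref{kkt} holds for some $\gamma\in\R^m_+$.
\end{theorem}

\begin{proof}
By Theorem \ref{main}, each diffuse feasible point of \eqref{sdp} yields a feasible point of \eqref{qcqp} with the same objective value. This proves the first two claims.

Let $X^*$ be a global minimizer and $f^*:=f_0(X^*)$. By exactness, the open convex set
\[
\{(\hat f_0-f^*,\hat f_1,\dots,\hat f_m)(\bar X,Y)\ |\ Y\succeq\bar X\bar X^T\}+\operatorname{int}\R^{m+1}_+
\]
does not contain the origin. Separating, and taking $Y=\bar X\bar X^T$, we get a nonzero $(\gamma_0,\gamma)\in\R^{m+1}_+$ with
\[
\gamma_0(f_0(X)-f^*)+\sum_{k=1}^m\gamma_kf_k(X)\ge0\qquad\text{for all }X .
\]
Evaluation at $X_0$ shows that $\gamma_0>0$, so we may take $\gamma_0=1$. Evaluation at $X^*$ gives (ii). Then $X^*$ minimizes $f_0+\sum\gamma_kf_k$ over all $X$, which gives (i) and (iii).

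Conversely, (i) and (iii) say that $X^*$ minimizes this function. With (ii), every feasible $X$ satisfies $f_0(X)\ge f_0(X)+\sum\gamma_kf_k(X)\ge f_0(X^*)$.
\end{proof}

\begin{remark}
If $m<r$, every point is diffuse, with $K=\emptyset$. Theorem \ref{main} then says that the joint range of $f_0,\dots,f_m$ equals that of $\hat f_0,\dots,\hat f_m$, and so is convex. This recovers the convexity of the set $\Omega_0$ in \cite{BB}. For optimal values alone, the bound $m\le r$ of \cite{Beck1} is better by one.
\end{remark}

The next class satisfies the hypothesis of Theorem \ref{exact} for structural reasons. Its constraints need not be individually invariant.

\begin{theorem}\label{sym}
Let $G$ be a compact subgroup of $O(p)$ such that $f_0(gX)=f_0(X)$ and the substitution $X\mapsto gX$ permutes $f_1,\dots,f_m$, for every $g\in G$. Let $\delta$ be the smallest dimension of a nonzero $G$-invariant subspace of $\R^p$, and assume that
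\[
55\,m<r\delta .
\]
Then \eqref{sdp} is exact. If Slater's condition holds, \eqref{kkt} is necessary and sufficient for the global optimality of a feasible point.
\end{theorem}

\begin{proof}
If \eqref{sdp} is infeasible, so is \eqref{qcqp}, and there is nothing to prove. Otherwise, average a feasible point over the action $(\bar X,Y)\mapsto(g\bar X,gYg^T)$. This gives an invariant feasible point with the same objective value. By Theorem \ref{exact}, it suffices to show that every invariant point is diffuse.

For such a point, $g\bar X=\bar X$ and $V:=\Sigma^{1/2}$ commutes with $G$. Take $K=\{1,\dots,m\}$. The isometries $(C,D)\mapsto(g^TCg,g^TD)$ permute the pairs \eqref{pairs}, so $\Lambda$ commutes with $G$. The top eigenspace of $\Lambda$ is then invariant and has dimension at least $\delta$. Hence $\delta\,\ell_K(\bar X,V)\le\tr\Lambda\le m$, and \eqref{cond} holds with $\kappa=1$.
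\end{proof}

\section{Exact rank reduction}

For a subspace $\mathcal A\subset S^p$, put $\ell(\mathcal A):=\|\sum_iA_i^2\|$, where $(A_i)$ is a basis of $\mathcal A$, orthonormal for the trace inner product.

\begin{theorem}\label{rank}
Let $Y\succ0$ have condition number at most $\kappa$, let $A_0\in S^p$, and let $r>55\,\kappa\,\ell(\mathcal A)$ be an integer. Then there is $Y'\succeq0$ of rank at most $r$ with $\tr(AY')=\tr(AY)$ for all $A\in\mathcal A+\R A_0$.
\end{theorem}

\begin{proof}
Take the $A_i$ as constraint matrices, with no linear terms. Let $\bar X=0$, $V=(\lambda_{\min}(Y)/r)^{1/2}I$ and $K=\{1,\dots,m\}$. The pairs $(A_i/\sqrt r,0)$ are an orthonormal basis of the span of \eqref{pairs}, so $\ell_K(0,V)=\ell(\mathcal A)$. Apply Theorem \ref{main} and put $Y':=XX^T$.
\end{proof}

We have $\dim\mathcal A/p\le\ell(\mathcal A)$. When the two are comparable and $\kappa$ is bounded, Theorem \ref{rank} reaches, up to a constant factor, the rank at which the factorization $XX^T$ has as many unknowns as there are equations.

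\begin{corollary}\label{graph}
Consider a graph on $p$ vertices with maximum degree $\Delta$, and a matrix $Y\succ0$ with condition number at most $\kappa$. For every integer $r\ge28\,\kappa(\Delta+2)$ there are $x_1,\dots,x_p\in\R^r$ such that $x_i^Tx_j=Y_{ij}$ whenever $i=j$ or $ij$ is an edge.
\end{corollary}

\begin{proof}
Let $e_1,\dots,e_p$ be the standard basis. The matrices $e_ie_i^T$, together with $(e_ie_j^T+e_je_i^T)/\sqrt2$ for the edges $ij$, are orthonormal. The sum of their squares is diagonal, with entries $1+\deg(i)/2$. Apply Theorem \ref{rank}.
\end{proof}

This is a many-point version of the ball and reverse-ball constraints of \cite{BB}. Suppose that upper and lower bounds are imposed on the norms $|x_i|$, and on the distances $|x_i-x_j|$ along edges. If they can be met by a configuration whose Gram matrix has condition number at most $\kappa$, then they can be met in dimension $O(\kappa\Delta)$, whatever the number of points. The bounds through $\sqrt{2m}$ \cite{Bar,Pat} and through treewidth \cite{LV} hold for every $Y\succeq0$, but they grow with $p$ on bounded-degree expanders. A clique with $Y=I$ shows that the linear dependence on $\Delta$ is necessary.

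\begin{example}
Let $f$ be a real form of degree $2t$ in $\nu$ variables. Put $p=\binom{t+\nu-1}{\nu-1}$ and $m=\binom{2t+\nu-1}{\nu-1}$, and let $z(x):=x^{\otimes t}\in\operatorname{Sym}^t\R^\nu\cong\R^p$. Suppose that $f(x)=z(x)^TYz(x)$, where $Y\succ0$ has condition number at most $\kappa$.

The form $f$ depends only on the projection of $Y$ onto $\mathcal A:=\operatorname{span}\{z(x)z(x)^T\}=\operatorname{Sym}^{2t}\R^\nu$. The matrix $\sum A_i^2=\sum A_iA_i^*$ commutes with the irreducible action of $U(\nu)$ on $\operatorname{Sym}^t\mathbb C^\nu$. Hence $\ell(\mathcal A)=m/p\le2^{\nu-1}$. By Theorem \ref{rank}, $f$ is a sum of at most $55\kappa m/p+1$ squares of forms, a number bounded independently of the degree. By a count of parameters, almost every form needs at least $m/p$ squares.
\end{example}

\section{Sharpness of the condition}

Neither term of \eqref{cond} can be improved by more than a constant factor.

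\begin{example}
Let $p=1$, $m=r$, $f_0(X)=|X|^2$, and let $f_k(X)$ be the $k$-th coordinate of $X$. Take $\bar X=0$ and $Y=1$. The equations of Theorem \ref{main} ask for $X=0$ and $|X|^2=1$. So for $K=\emptyset$ the inequality $m<r$ cannot be relaxed.
\end{example}

\begin{example}\label{sharp}
Fix $r$. Let $s\ge2$, $q:=sr+1$ and $p:=q(2s-1)$. Let the constraint matrices be a basis of
\[
\mathcal A:=\{\operatorname{diag}(I_s,-I_{s-1})\otimes M\ |\ M\in S^q\},
\]
with no linear terms. Take $\bar X=0$, $Y=rI$ and $V=I$. Arrange the blocks of $X$ into matrices $X_+\in\R^{q\times sr}$ and $X_-\in\R^{q\times(s-1)r}$. The equations of Theorem \ref{main} become
\[
X_+X_+^T-X_-X_-^T=rI_q .
\]
They have no solution, because the left side has at most $sr<q$ positive eigenvalues.

The squares of an orthonormal basis of $S^q$ add up to $\frac{q+1}2I$. Hence the leverage is
\[
\frac{q+1}{2(2s-1)}=\frac{sr+2}{4s-2},
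\]
which tends to $r/4$ as $s\to\infty$. So, for every $r$, the constant $55$ in \eqref{cond} cannot be replaced by a number smaller than $4$. For $r=1$, the threshold $1/55$ in Corollary \ref{br} cannot be replaced by a number larger than $1/4$.
\end{example}

\section{Conclusions}

At a given point of the SDP relaxation, the number of constraints in the classical exactness conditions can be replaced by a constant multiple of their leverage. This yields the solvability criterion of Barvinok and Rudelson in its optimal order, the characterization \eqref{kkt} for the symmetric problems of Theorem \ref{sym}, and exact rank bounds for well-conditioned systems that need not grow with the number of constraints.

The condition is sufficient, not necessary, and exactness of the optimal value requires it along a minimizing sequence. The proof is not constructive. It remains open whether the point $X$ of Theorem \ref{main} can be approximated in polynomial time, and whether the best constant in \eqref{cond} is $4$.

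\end{document}
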